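\documentclass[12pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal A}
\newcommand{\al}{{\bm\alpha}}

\title{\bf A Short Proof of the ReLU Approximation Bound\\ for Smooth Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength\parindent{0pt}
\setlength{\parskip}{0.8em}

\begin{abstract}
We give a short proof of Jiao's upper bound for the uniform approximation of smooth functionals on a Hilbert space by ReLU networks. The proof assumes no earlier result on neural networks. Its main simplification is that the network never has to locate the grid cell of its input. One of the two numbers $z\pm\operatorname{dist}(z,\mathbb Z)$ is always an integer, and a penalized maximum over such candidates is accurate on the whole domain. This replaces step-function networks, the trifling region and median smoothing. The Taylor coefficients are read from an orbit of a ReLU map of fixed size, which gives the stated width, depth and size with no logarithmic loss. Our bound holds for every summable decay sequence. It is Jiao's bound under a tail relation that the original proof uses and the original statement omits, and we show that the statement is false without this relation. Short proofs of the companion lower bound and of the rate under generalized exponential decay are included.
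\end{abstract}

\section{Introduction}

A neural network that takes a function as its input can read only finitely many numbers describing that function. How accurately such a network can represent a nonlinear functional is a basic question in functional data analysis. Rossi and Conan-Guez \cite{rossi} proved universal approximation for functional perceptrons, and Song et al.\ \cite{song} obtained rates for deep ReLU networks. Jiao \cite{jiao} recently studied inputs $X=\sum_d\xi_d\nu_d$ whose $d$-th score is bounded by $s_d$, and $m$ times differentiable functionals whose sensitivity to that score is $w_d$. The main result there, \cite[Theorem~1]{jiao}, bounds the uniform error in terms of the products $w_ds_d$ and of an arbitrary width and depth budget.

The proof in \cite{jiao} follows the scheme of Lu et al.\ \cite{lu}. Step-function networks find the cell of the input outside a thin trifling region. Point-fitting networks return the Taylor coefficients of that cell, and product networks evaluate the Taylor polynomial. Repeated medians then repair the trifling region. Four network constructions are imported from \cite{lu}, and the median argument is adapted from it. The imported point-fitting network has logarithmic factors in its width and depth, which the proof suppresses and the statement does not allow.

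In finite dimension such factors can be avoided. Yarotsky and Zhevnerchuk \cite{yz} encode Taylor polynomials with a bounded number of digits per cell, in the spirit of the entropy bound of Kolmogorov and Tikhomirov \cite{kt}. Siegel \cite{siegel}, Yang \cite{yang} and Yang and Fan \cite{yangfan} use multiscale expansions and encodings of sparse vectors, with constants that depend on the dimension. The closest work is that of Nagler \cite{nagler}, who stores quantized higher-order differences of the Taylor coefficients and joins the rows of the grid by Hermite interpolation. We use both of these ideas in Lemma~\ref{lem:samples}. Nagler's theorem concerns isotropic H\"older balls, for which it gives more than is needed here, namely bounded weights and a logarithmic gain in the width. Its construction retains cell localization and median smoothing.

We show that these two stages can be omitted. Proposition~\ref{prop:max}, whose proof takes a few lines, turns a network that is accurate when it is \emph{given} a nearby grid node into one that is accurate everywhere, with no increase in the error. It needs only the triangle wave, which multiplication requires in any case. The penalty in it is that of McShane's extension formula \cite{mcshane}; we know of no earlier use of it with the candidates $z\pm\operatorname{dist}(z,\mathbb Z)$. We also reduce coefficient retrieval to one elementary statement, Lemma~\ref{lem:orbit}: to compute a point on an orbit of a fixed ReLU map, look up a stored earlier point and iterate. No general interpolation or point-fitting theorem is needed, and no optimization over grids.

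The remaining ingredients are known, and we prove them in the form required. Iterated triangle waves and their use for squaring come from Telgarsky \cite{telgarsky} and Yarotsky \cite{yar17}, with a wide version in \cite{lu}. Reading the digits of one real number by iteration goes back to \cite{ss,bmm} and was brought into approximation theory by Yarotsky \cite{yar18}. Storing regularly spaced values in wide layers and recovering the others from their increments appears, for first differences, in Shen et al.\ \cite{shen}. Iterates of one network of fixed size are studied by Zhang et al.\ \cite{zlz}.

The statement of \cite[Theorem~1]{jiao} needs one correction. Its proof sets a tail sum equal to the discretization error, and the hypotheses do not imply this even up to a constant. We prove a bound that requires no such relation and that gives the stated one whenever the tail is at most a constant times the discretization error. Proposition~\ref{prop:tail} shows that this covers generalized exponential and polynomial decay, and that the uncorrected statement fails for every $m$.

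Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:err} describes the construction and states the results, and Section~\ref{sec:con} concludes. All proofs are in the appendix.

\section{Preliminaries}
\label{sec:pre}

\subsection{Basis Representation}

Let $\mathcal H$ be a separable Hilbert space with orthonormal basis $\{\nu_d\}_{d\ge1}$. We identify $X\in\mathcal H$ with its scores $\xi_d=\langle X,\nu_d\rangle$ and put $P_DX=\sum_{d\le D}\xi_d\nu_d$. For a finitely supported multi-index $\al$, write $|\al|=\sum_d\alpha_d$, $\al!=\prod_d\alpha_d!$ and $\bm w^\al=\prod_dw_d^{\alpha_d}$. The symbol $\partial^\al$ denotes differentiation with respect to the scores. An integer $m\ge1$ is fixed throughout.

\begin{assumption}
\label{ass1}
The functional $f_0\colon\mathcal H\to\mathbb R$ has continuous Fr\'echet derivatives up to order $m$.
\end{assumption}

\subsection{Networks and Blocks}
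\label{sec:blocks}

A ReLU network alternates affine maps with the componentwise activation $\sigma(u)=\max\{u,0\}$. Its depth $M$ is the number of hidden layers, and its width $W$ is the largest number of neurons in a hidden layer. Its size $S$ counts the biases and the connections that are present, so that sizes add when networks are placed in parallel. A network class consists of all networks with a given pattern of connections. As in \cite{jiao}, the weights are arbitrary real numbers.

Fix positive integers $W_\phi,M_\phi$ and let $\A=W_\phi M_\phi$. A \emph{block} is a network with $O(1)$ inputs and outputs, width $O(W_\phi)$ and depth $O(M_\phi)$. Its size is therefore $O(W_\phi^2M_\phi)$. We use three immediate facts.
\begin{itemize}
\item[(N1)] A number can be carried through a layer as $u=\sigma(u)-\sigma(-u)$. Hence $O(1)$ blocks, in series or in parallel, form a block.
\item[(N2)] A continuous piecewise linear function on a bounded interval with $O(W_\phi)$ pieces takes one layer of width $O(W_\phi)$, with one neuron for each piece.
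\item[(N3)] A sum of $O(\A)$ terms, each computed by $O(1)$ neurons from the same $O(W_\phi)$ numbers, takes width $O(W_\phi)$ and depth $O(M_\phi)$. Indeed, carry these numbers and a running total, and add $W_\phi$ terms at a time.
\end{itemize}

\section{Error Analysis}
\label{sec:err}

\subsection{Coordinatewise decay}

Let $\{w_d\}$ and $\{s_d\}$ be positive non-increasing sequences whose product $a_d=w_ds_d$ is summable. Let $C_0\ge1$, and put
\[
\Omega=\{X\in\mathcal H\colon|\xi_d|\le s_d\text{ for all }d\},\qquad
H(D)=\sum_{d>D}a_d,\qquad \Psi(D)=\sum_{d\le D}\log(1/a_d).
\]

\begin{assumption}
\label{ass2}
On $\Omega$, we have $|\partial^\al f_0|\le C_0\bm w^\al$ whenever $1\le|\al|\le m$.
\end{assumption}

Let $\mathcal C^m(\Omega,\bm w)$ be the set of functionals satisfying Assumptions~\ref{ass1} and~\ref{ass2}. The worst-case error of a class $\mathcal F$ is
\[
\mathcal E(\mathcal F)=\sup_{f_0\in\mathcal C^m(\Omega,\bm w)}\ \inf_{\phi\in\mathcal F}\ \sup_{\Omega}|\phi-f_0|.
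\]
Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $m$, $C_0$, $a_1$, $H(0)$ and the constants in any additional hypothesis. They never depend on $f_0$, on the budget or on the input dimension.

The mean value theorem on the segment from $P_DX$ to $X$ gives
\begin{equation}
\label{trunc}
|f_0(X)-f_0(P_DX)|\le C_0H(D),\qquad X\in\Omega,\ D\ge0.
\end{equation}
We rescale the retained scores to $y_d=(1+\xi_d/s_d)/2$ and write $g(\bm y)=f_0(P_DX)-f_0(0)$ for $\bm y\in[0,1]^D$. Then
\begin{equation}
\label{gbound}
|\partial^\al g|\lesssim\bm a^\al,\qquad 0\le|\al|\le m,
\end{equation}
where the derivatives are now taken in $\bm y$. The case $\al=0$ follows from \eqref{trunc} with $D=0$.

For $\A\ge2$, the effective dimension $D_0$ of \cite{jiao} and the associated resolution $L$ are
\[
D_0=\max\Bigl\{d\colon a_d\exp\Bigl[\frac{\log\A^2+\Psi(d)}{d}\Bigr]\ge2\Bigr\},\qquad
L=\exp\Bigl[\frac{\log\A^2+\Psi(D_0)}{D_0}\Bigr].
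\]
The set contains $d=1$, and its elements satisfy $2^d\le\A^2$. (For $\A=1$ it is empty.) Any fixed $d$ belongs to it for large $\A$, so $D_0\to\infty$ as $\A\to\infty$. The construction uses only the two properties
\begin{equation}
\label{Lfacts}
La_d\ge2\quad(d\le D_0),\qquad \prod_{d\le D_0}(La_d)=\A^2.
\end{equation}

\subsection{Approximation framework}

Let $\tau(z)=\operatorname{dist}(z,\mathbb Z)$ be the triangle wave. A network is continuous, so it cannot round every $z$ to an integer. It can, however, compute both $z-\tau(z)$ and $z+\tau(z)$, and one of them is a nearest integer. The next proposition shows that it need not decide which. For $\bm z\in\mathbb R^n$, define the \emph{corners} and the \emph{candidates} of $\bm z$ by
\[
\mathcal V(\bm z)=\prod_{d\le n}\{\lfloor z_d\rfloor,\lceil z_d\rceil\},\qquad
\mathcal K(\bm z)=\prod_{d\le n}\{z_d-\tau(z_d),\,z_d+\tau(z_d)\}.
\]

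\begin{proposition}
\label{prop:max}
Let $G\colon\mathbb R^n\to\mathbb R$ be $K$-Lipschitz for the $\ell^1$ norm, and let $v\in\mathbb R$. If $|G(\bm k)-v|\le\varepsilon$ for every $\bm k\in\mathcal V(\bm z)$, then
\[
\Bigl|\max_{\bm\kappa\in\mathcal K(\bm z)}\Bigl\{G(\bm\kappa)-K\sum_{d\le n}\tau(\kappa_d)\Bigr\}-v\Bigr|\le\varepsilon.
\]
\end{proposition}

We place about $La_d$ grid nodes along each coordinate $d\le D_0$ and proceed in three steps.
\begin{itemize}
\item[1.] For each Taylor coefficient of $g$, one block returns its value at a given node $\bm k$.
\item[2.] Product blocks combine these values into a network $G(\bm y,\bm k)$ that approximates the Taylor polynomial at that node.
\item[3.] Proposition~\ref{prop:max} removes the argument $\bm k$.
\end{itemize}
This gives the main theorem.

\begin{theorem}
\label{upper}
Let $W_\phi,M_\phi,D$ be positive integers with $\A=W_\phi M_\phi\ge2$. There is a ReLU network class $\mathcal F$ with inputs $\xi_1,\ldots,\xi_D$ and with
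\[
S\lesssim3^{D_0}D^{m-1}W_\phi^2M_\phi,\qquad W\lesssim3^{D_0}D^{m-1}W_\phi,\qquad M\lesssim M_\phi+D_0,
\]
such that
\begin{equation}
\label{general}
\mathcal E(\mathcal F)\lesssim\{D_0/L+H(D_0)\}^m+H(D).
\end{equation}
In particular, if $H(D)\lesssim H(D_0)^m$ and
\begin{equation}
\label{balance}
H(D_0)\lesssim D_0/L,
\end{equation}
then
\begin{equation}
\label{rate}
\mathcal E(\mathcal F)\lesssim(D_0/L)^m=D_0^m\exp\Bigl[-\frac m{D_0}\{\log\A^2+\Psi(D_0)\}\Bigr].
\end{equation}
\end{theorem}

The bound \eqref{rate}, with these network dimensions, is the conclusion of \cite[Theorem~1]{jiao}. Condition \eqref{balance} is absent from that statement, but the proof there imposes the stronger ``balancing relation'' $H(D_0)=D_0/L$. Theorem~\ref{upper} thus covers every case that the original argument covers. The following proposition shows that \eqref{balance} is mild and cannot be deleted.

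\begin{proposition}
\label{prop:tail}
(a) Condition \eqref{balance} holds for all budgets if $H(d)\lesssim d\,a_{d+1}$ for $d\ge1$. This is the case if $a_d\asymp\exp(-cd^\rho)$ with $c,\rho>0$, or if $a_d\asymp d^{-\gamma}$ with $\gamma>1$.

(b) Every class $\mathcal F$ of functions of $\xi_1,\ldots,\xi_D$ has $\mathcal E(\mathcal F)\ge H(D)$. Hence, for $m=1$ and $D=D_0$, condition \eqref{balance} is necessary for \eqref{rate}.

(c) For every $m$, there are sequences $\{w_d\},\{s_d\}$ and input dimensions $D=D(\A)\ge D_0$ with $H(D)\le H(D_0)^m$ for which \eqref{rate} fails as $\A\to\infty$, whatever the size of the networks.
\end{proposition}

For completeness we include the lower bound \cite[Theorem~2]{jiao}. The proof is the usual shattering argument with bump functions, as in \cite{yar17,jiao}, arranged so that no condition on $J$ is needed.

\begin{theorem}
\label{lower}
If a class $\mathcal F$ has pseudo-dimension at most $V$, where $1\le V<\infty$, then for every $J\ge1$,
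\[
\mathcal E(\mathcal F)\gtrsim\exp\Bigl[-\frac mJ\{\log V+\Psi(J)\}\Bigr].
\]
\end{theorem}

\subsection{The Rate under Generalized Exponential Decay}

Suppose that $a_d\asymp\exp(-cd^\rho)$, with comparison constants independent of $\rho$. Put
\[
t=\log\A^2,\qquad c'=mc^{1/(\rho+1)}\{(\rho+1)/\rho\}^{\rho/(\rho+1)}.
\]
Here \eqref{balance} holds automatically, and we recover \cite[Theorem~3]{jiao} with no added hypothesis.

\begin{theorem}
\label{exprate}
If $H(D)\lesssim H(D_0)^m$, the class in Theorem~\ref{upper} satisfies
\[
\mathcal E(\mathcal F)\lesssim\exp\{-c't^{\rho/(\rho+1)}(1+\delta_{\A,\rho})\},
\qquad
1+\delta_{\A,\rho}=\frac{m\log(La_1/D_0)}{c't^{\rho/(\rho+1)}}.
\]
Moreover, $\delta_{\A,\rho}\to0$ when $\A\to\infty$ with $\rho$ fixed, and also when $\rho\to\infty$ with $\A\ge2$ fixed.
\end{theorem}

\section{Conclusion}
\label{sec:con}

The upper bound of \cite{jiao} follows from Taylor's formula, two identities for the triangle wave, the evaluation of an orbit, and a penalized maximum. The argument treats all widths and depths at once and has no exceptional set of inputs. It relies on the freedom to use large weights, which the theorem grants. For statistical applications it would be useful to bound the weights, as Nagler \cite{nagler} does in finite dimension. We have also left open how far the prefactor $D_0^m$ in \eqref{rate} can be reduced.

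\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\theHequation}{appendix.A.\arabic{equation}}

\section*{Appendix}

The proof of Theorem~\ref{upper} uses Proposition~\ref{prop:max} and Lemmas~\ref{lem:wave}--\ref{lem:samples}, which are proved at the end.

\begin{proof}[Proof of Proposition~\ref{prop:max}]
Both numbers $z_d\pm\tau(z_d)$ lie in $[\lfloor z_d\rfloor,\lceil z_d\rceil]$. So every candidate $\bm\kappa$ is at $\ell^1$ distance $\sum_d\tau(\kappa_d)$ from some corner $\bm k$, and its term in the maximum is at most $G(\bm k)\le v+\varepsilon$. For each $d$, one of $z_d\pm\tau(z_d)$ is an integer. So some candidate is itself a corner, and its term is $G(\bm\kappa)\ge v-\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Write $n=D_0$ and $\eta=n/L+H(n)$, and suppose first that $D\ge n$. By \eqref{Lfacts}, the positive integers $N_d=\lfloor La_d\rfloor-1$, $d\le n$, satisfy
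\begin{equation}
\label{grid}
N_d\ge La_d/3,\qquad \prod_{d\le n}(N_d+1)\le\A^2,\qquad \A^{-2}\le N_1^{-1}\lesssim\eta.
\end{equation}
For $\bm k\in\mathbb R^n$, put $\bm y_{\bm k}=(k_1/N_1,\ldots,k_n/N_n,0,\ldots,0)\in\mathbb R^D$. Call $\bm k$ a \emph{node} if $k_d\in\{0,\ldots,N_d\}$ for every $d$.

\textbf{Step 1 (Taylor coefficients).}
A row is a set of nodes that differ only in $k_1$. There are $R=\prod_{d=2}^n(N_d+1)$ rows, and $N_1R\le\A^2$. The linear form $\ell(\bm k)=\sum_{d=2}^nk_d\prod_{1<j<d}(N_j+1)$ numbers them from $0$ to $R-1$. Put $\iota(\bm k)=k_1+2N_1\ell(\bm k)$. For $|\al|<m$, apply Lemma~\ref{lem:samples} with $r=m-|\al|$ and $N=N_1$ to the functions
\[
u\mapsto\bm a^{-\al}\,\partial^\al g(u,k_2/N_2,\ldots,k_n/N_n,0,\ldots,0),
\]
one for each row. Their derivatives of orders $0,\ldots,r$ are $O(1)$ by \eqref{gbound}. We obtain a block $\Phi_\al$ such that, at every node,
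\begin{equation}
\label{coef}
\bigl|\Phi_\al(\iota(\bm k))-\bm a^{-\al}\partial^\al g(\bm y_{\bm k})\bigr|\le N_1^{-(m-|\al|)}\lesssim\eta^{m-|\al|}.
\end{equation}

\textbf{Step 2 (Taylor polynomials).}
Put $\bm h=\bm y-\bm y_{\bm k}$. Let $G(\bm y,\bm k)$ be the network on $\mathbb R^D\times\mathbb R^n$ obtained from
\[
\sum_{|\al|<m}\frac{\bm a^\al}{\al!}\,\bigl[\Phi_\al(\iota(\bm k))\,\bm h^\al\bigr]
\]
by evaluating each bracket, a product of at most $m$ factors, with Lemma~\ref{lem:wave}(b).

Let $\bm y\in[0,1]^D$, $\bm z=(N_1y_1,\ldots,N_ny_n)$ and $\bm k\in\mathcal V(\bm z)$. Then $\bm k$ is a node, so all the factors are $O(1)$. Also $|h_d|\le1/N_d$ for $d\le n$ and $|h_d|\le1$ for $d>n$, so $\lambda=\sum_{d\le D}a_d|h_d|$ is at most $3\eta$ by \eqref{grid}. The multinomial theorem gives $\sum_{|\al|=j}\bm a^\al|\bm h^\al|/\al!=\lambda^j/j!$ and $\sum_\al\bm a^\al/\al!\le e^{H(0)}$. Adding the Taylor remainder, the errors \eqref{coef} and the errors of the products, we find
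\begin{equation}
\label{local}
|G(\bm y,\bm k)-g(\bm y)|\lesssim\lambda^m+\sum_{j=0}^{m-1}\eta^{m-j}\lambda^j+e^{H(0)}\A^{-2m}\lesssim\eta^m.
\end{equation}

\textbf{Step 3 (The maximum).}
Like every ReLU network, $G$ is globally Lipschitz. Let $K$ be a Lipschitz constant for the $\ell^1$ norm, and define
\begin{equation}
\label{network}
\phi=f_0(0)+\max_{\bm\kappa\in\mathcal K(\bm z)}\Bigl\{G(\bm y,\bm\kappa)-K\sum_{d\le n}\tau(\kappa_d)\Bigr\}.
\end{equation}
By \eqref{local}, Proposition~\ref{prop:max} and \eqref{trunc}, we have $|\phi-f_0|\lesssim\eta^m+H(D)$ at every point of $\Omega$. This is \eqref{general}, and \eqref{rate} follows by substitution.

It remains to count. The maximum has $2^n$ terms, one for each choice of signs. Since $z_d$ and $\kappa_d$ lie in $[0,N_d]\subset[0,\A^2]$, Lemma~\ref{lem:wave}(a) evaluates $\tau$ exactly at these points. There are at most $mD^{m-1}$ multi-indices with $|\al|<m$. Each term therefore uses $O(n+D^{m-1})$ blocks in three stages: first the $\tau(z_d)$, then the $\tau(\kappa_d)$ and the $\Phi_\al$, and then the products. Between stages, hold $\iota(\bm\kappa)$ and each input or output of a block in its own pair of neurons, as in (N1). The affine maps that link these numbers have $O(n+D^{m-1})$ coefficients in all. Hold each finished term in a pair of neurons too. A binary tree of the maps $\max\{u,v\}=\sigma(u-v)+\sigma(v)-\sigma(-v)$ then computes the maximum with $n$ layers and size $O(2^n)$. Thus
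\[
S\lesssim2^n(n+D^{m-1})W_\phi^2M_\phi,\qquad W\lesssim2^n(n+D^{m-1})W_\phi,\qquad M\lesssim M_\phi+n.
\]
These imply the stated bounds because $n2^n\lesssim3^n$. If all blocks are regarded as fully connected, the pattern of connections does not depend on $f_0$.

Finally, if $D<n$, take the network for $n$ inputs and set its last $n-D$ inputs to zero. It approximates $f_0(P_DX)$ within $O(\eta^m+H(n))$. The claim follows from \eqref{trunc}, $H(n)\le H(D)$ and $2^n(n+n^{m-1})\lesssim3^n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Write $n=D_0$.

(a) Let $L'=\exp[\{\log\A^2+\Psi(n+1)\}/(n+1)]$. Then $(L')^{n+1}a_{n+1}=L^n$, and $L'a_{n+1}<2$ by the maximality of $n$. Hence $(La_{n+1})^n=(L'a_{n+1})^{n+1}<2^{n+1}\le4^n$. Together with \eqref{Lfacts}, this gives
\begin{equation}
\label{bracket}
2/a_n\le L<4/a_{n+1},
\end{equation}
and the first claim follows. For the second, group the tail into runs of $d+1$ terms to get $H(d)\le(d+1)\sum_{j\ge1}a_{j(d+1)}$. In the two cases, $a_{j(d+1)}/a_{d+1}$ is $O(e^{-c(j^\rho-1)})$ and $O(j^{-\gamma})$, respectively. Both are summable in $j$.

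(b) For $J>D$, the functional $\sum_{d\le J}w_d\xi_d$ belongs to $\mathcal C^m(\Omega,\bm w)$. It takes the values $\pm\sum_{D<d\le J}a_d$ at the points $\pm\sum_{D<d\le J}s_d\nu_d$, which have the same first $D$ scores. Let $J\to\infty$.

(c) Take $w_d=s_d=a_d^{1/2}$ with $a_d=1/\log(d+1)-1/\log(d+2)$. This sequence decreases because $1/\log u$ is convex for $u>1$, and $H(d)=1/\log(d+2)$. By \eqref{Lfacts} and the mean value theorem,
\[
n/L\le na_n\le1/\log^2(n+1)\lesssim H(n)^2.
\]
The integer $D=\lceil\exp\{\log^m(n+2)\}\rceil-2\ge n$ satisfies $H(n)^m/2\le H(D)\le H(n)^m$. By (b), $\mathcal E(\mathcal F)\ge H(n)^m/2$, whereas \eqref{rate} would give $\mathcal E(\mathcal F)\lesssim H(n)^{2m}$. These are incompatible, since $H(n)\to0$ as $\A\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\Lambda=2\exp[\{\log V+\Psi(J)\}/J]$. Then $\prod_{d\le J}(\Lambda a_d)>V\ge1$, and in particular $\Lambda a_1\ge1$. Let $I=\{d\le J\colon\Lambda a_d\ge1\}$, and for $d\in I$ put $N_d=\lceil\Lambda a_d\rceil\le2\Lambda a_d$. Then $\prod_{d\in I}N_d>V$. Fix a smooth function $\psi\colon\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$ with $\psi(0)=1$. For signs $\chi_{\bm k}$ indexed by $\bm k\in\prod_{d\in I}\{1,\ldots,N_d\}$, set
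\[
f_\chi(X)=c_1\Lambda^{-m}\sum_{\bm k}\chi_{\bm k}\prod_{d\in I}\psi(N_d\xi_d/s_d-k_d).
\]
The summands have disjoint supports, and a derivative of order at most $m$ affects at most $m$ factors. Since $N_d/s_d\le2\Lambda w_d$ and $\Lambda^{-1}\le a_1$, we get
$|\partial^\al f_\chi|\lesssim c_1\Lambda^{|\al|-m}\bm w^\al\lesssim c_1\bm w^\al$ for $|\al|\le m$.
So every $f_\chi$ lies in $\mathcal C^m(\Omega,\bm w)$ if the constant $c_1>0$ is small enough. At the point with $\xi_d=s_dk_d/N_d$ for $d\in I$ and all other scores zero, $f_\chi$ equals $c_1\Lambda^{-m}\chi_{\bm k}$. If $\mathcal E(\mathcal F)<c_1\Lambda^{-m}$, then $\mathcal F$ realizes every sign pattern on more than $V$ points, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exprate}]
Write $n=D_0$. Proposition~\ref{prop:tail}(a) and Theorem~\ref{upper} give $\mathcal E(\mathcal F)\lesssim\{n/(La_1)\}^m$, which is the displayed bound. For fixed $\rho$ and $\A\to\infty$, \eqref{bracket} gives $\log L\sim cn^\rho$. Also $\Psi(n)\sim cn^{\rho+1}/(\rho+1)$. Hence
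\[
t=n\log L-\Psi(n)\sim\frac{c\rho}{\rho+1}n^{\rho+1},\qquad
m\log(La_1/n)\sim mcn^\rho\sim c't^{\rho/(\rho+1)}.
\]
Now fix $\A$ and let $\rho\to\infty$. If $n\ge2$, then \eqref{Lfacts} gives $\A^2\ge La_1\ge2a_1/a_2$, which is impossible for large $\rho$. So eventually $n=1$ and $m\log(La_1/n)=mt$, while $c't^{\rho/(\rho+1)}\to mt$.
\end{proof}

\begin{lemma}[Triangle wave and products]
\label{lem:wave}
(a) There is a block that equals $\tau$ on $[0,\A^2]$.

(b) For each constant $C\ge1$ and each $j\le m$, there is a block that computes the product of $j$ numbers in $[-C,C]$ with error $O(\A^{-2m})$.
\end{lemma}

\begin{proof}
Let $b=2W_\phi$, so that $b^{M_\phi}\ge\A$. The map $T(u)=\tau(bu)$ sends $[0,1]$ into itself and has $2b$ linear pieces there, so (N2) applies to it. Since $\tau$ is even and $1$-periodic, $\tau(b\tau(z))=\tau(bz)$. The iterates of $T$ are therefore $T^i(u)=\tau(b^iu)$ for $i\ge1$, and $\tau(z)=T^{2M_\phi}(z/b^{2M_\phi})$ on $[0,\A^2]$. This proves (a).

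Let $Q(u)=u(1-u)$. Since $Q(1-u)=Q(u)$, we have $Q(T(u))=Q(bu-l)$ on $[l/b,(l+1)/b]$ for $l=0,\ldots,b-1$. The quadratic terms thus cancel in $Q_1=Q-b^{-2}Q\circ T$, which is continuous and piecewise linear with $b$ pieces. Telescoping gives
\[
Q(u)=\sum_{i=0}^{J-1}b^{-2i}Q_1(T^i(u))+b^{-2J}Q(T^J(u)),\qquad u\in[0,1].
\]
For $J=mM_\phi$, the last term is at most $\A^{-2m}$. The sum is a block, with each layer updating the iterate and the running total. The identity
\[
uv=4C^2\Bigl\{Q\Bigl(\frac12+\frac{u-v}{4C}\Bigr)-Q\Bigl(\frac12+\frac{u+v}{4C}\Bigr)\Bigr\}
\]
now gives (b) for two factors. For more factors, multiply one at a time, enlarging $C$ at each step to contain the computed partial product. Each of the at most $m-1$ steps multiplies the previous error by $O(1)$ and adds $O(\A^{-2m})$.
\end{proof}

\begin{lemma}[Evaluation of an orbit]
\label{lem:orbit}
Let $F$ be a ReLU network with $O(1)$ inputs, outputs and neurons, and let $\bm\zeta_{i+1}=F(\bm\zeta_i)$ for $i\ge0$. There is a block that maps each integer $i$ with $0\le i<2\A^2$ to $\bm\zeta_i$.
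\end{lemma}

\begin{proof}
Write $i=p\A+qM_\phi+j$ with integers $0\le p<2\A$, $0\le q<W_\phi$ and $0\le j<M_\phi$. For integer $i$,
\[
p=\sum_{l=1}^{2\A}\{\sigma(i-l\A+1)-\sigma(i-l\A)\}.
\]
The same formula, with $M_\phi$ as divisor and $W_\phi$ terms, gives $q$ from $i-p\A$. By (N3), one block computes $(p,q,j)$.

Let $B$ bound the absolute values of all coordinates of $\bm\zeta_0,\ldots,\bm\zeta_{2\A^2-1}$. From any finite list $x_0,x_1,\ldots$ in $[-B,B]$, the entry with index $p$ is selected by
\begin{equation}
\label{select}
x_p=-B+\sum_l\sigma\bigl(x_l+B-2B|p-l|\bigr),
\end{equation}
because the terms with $l\ne p$ vanish. We apply this formula to vectors coordinatewise.

Compute the $W_\phi$ indicators $\sigma(1-|q-q'|)$, $0\le q'<W_\phi$. For each fixed $l$ with $0\le l<2\A$, the vector
\[
\bm\zeta_{l\A+qM_\phi}=\sum_{q'}\sigma(1-|q-q'|)\,\bm\zeta_{l\A+q'M_\phi}
\]
is a fixed linear function of them. So \eqref{select} and (N3) produce $\bm\zeta_{p\A+qM_\phi}$ in width $O(W_\phi)$ and depth $O(M_\phi)$. Now apply $F$ to this vector $M_\phi-1$ times. Along the way, accumulate the sum \eqref{select} that selects the $j$-th iterate. This takes width $O(1)$ and depth $O(M_\phi)$, and the result is $\bm\zeta_i$.
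\end{proof}

The last lemma shows that rounded samples of smooth functions lie on such an orbit. As noted in the introduction, the use of Hermite interpolation and of quantized higher-order differences for this purpose is due to Nagler \cite{nagler}.

\begin{lemma}[Samples of smooth functions]
\label{lem:samples}
Let $1\le r\le m$, and let $N,R$ be positive integers with $NR\le\A^2$. Let $U_0,\ldots,U_{R-1}\in C^r[0,1]$ have derivatives of orders $0,\ldots,r$ that are $O(1)$. There is a block $\Phi$ such that, for all integers $0\le k\le N$ and $0\le\ell<R$,
\[
|\Phi(k+2N\ell)-U_\ell(k/N)|\le N^{-r}.
\]
\end{lemma}

\begin{proof}
Put $U_\ell=0$ for $\ell\ge R$, and define $U(2\ell+u)=U_\ell(u)$ for $u\in[0,1]$. On each gap $[2\ell+1,2\ell+2]$, let $U$ be the polynomial of degree at most $2r+1$ that matches the derivatives of orders $0,\ldots,r$ at both ends. After translation to $[0,1]$, this polynomial is a fixed linear function of bounded data. Hence $U\in C^r[0,\infty)$ and $\sup|U^{(r)}|=O(1)$.

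Let $v_i=\lfloor N^rU(i/N)\rfloor$ and $\Delta v_i=v_{i+1}-v_i$. The $r$-th difference of the sequence $N^rU(i/N)$ is an average of values of $U^{(r)}$, and rounding changes it by at most $2^r$. So the integers $e_i=\Delta^rv_i$ satisfy $|e_i|\le E$ for a constant $E\ge1$. Put
\[
\beta=4E+1,\qquad\theta_i=\sum_{l\ge0}\beta^{-l}e_{i+l}.
\]
Then $|\theta_i-e_i|\le E/(\beta-1)=1/4$, and therefore
\[
e_i=\theta_i+\tfrac14-\tau(\theta_i+\tfrac14),\qquad
\theta_{i+1}=\beta(\theta_i-e_i),\qquad
\Delta^jv_{i+1}=\Delta^jv_i+\Delta^{j+1}v_i\quad(0\le j<r).
\]
These formulas use $\tau$ only on $[-E,E+1]$, where it has $O(1)$ pieces. Thus the vectors
\[
\bm\zeta_i=(v_i,\Delta v_i,\ldots,\Delta^{r-1}v_i,\theta_i)
\]
satisfy $\bm\zeta_{i+1}=F(\bm\zeta_i)$ for a single ReLU network $F$ with $O(1)$ neurons. By Lemma~\ref{lem:orbit}, some block $\Phi$ satisfies $\Phi(i)=N^{-r}v_i$ for all integers $0\le i<2\A^2$. The index $i=k+2N\ell$ is less than $2NR\le2\A^2$, and $U(i/N)=U_\ell(k/N)$. This proves the lemma.
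\end{proof}

\end{document}
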